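# The Critical Growth Rate for Gradient-Based Adaptive Control of Nonlinear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the nonlinearity of an uncertain discrete-time stochastic system may grow if the system is to be controlled by a stochastic gradient (SG) algorithm. Existing guarantees assume linear growth. We show that, under the usual moment condition on the noise, the exact limit is $|y|\sqrt{\log|y|}$. Up to and including this rate, the SG controller of Liu, Zheng, Liu and Guo is globally stable and optimal under weak convexity. No excitation is needed, the regret exponent is the same as under linear growth, and the parameter may lie in a Hilbert space. Beyond this rate, there is a first-order plant with a Hilbert-space parameter whose output no feedback law, even a randomized one, can keep polynomially bounded. There is also a two-parameter plant on which the SG controller is unstable. For the classical SG gain the exact limit is linear growth. For bounded noise, the limit of feedback is given by an integral test.

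## 1. Introduction

How much uncertainty feedback can handle is a basic question of adaptive control. In discrete time the answer depends on how fast the uncertain dynamics grow. The question is especially relevant for stochastic gradient (SG) algorithms, which are the usual choice when a model has too many parameters for least squares (LS).

With few parameters, the limits are well understood. For one unknown parameter and a nonlinearity of order $|y|^b$, Guo (1997) found the critical exponent $b=4$. For several parameters the limit is described by a polynomial criterion (Xie and Guo, 1999; Li, Xie and Guo, 2006; Li and Lam, 2013). Z. Liu (2026) recently treated an unknown exponent. For nonparametric Lipschitz uncertainty, Xie and Guo (2000) found the critical constant $3/2+\sqrt2$.

The admissible exponent shrinks as parameters are added. For every $b>1$, some system with sufficiently many parameters cannot be stabilized (Xie and Guo, 1999). Accordingly, general guarantees have assumed linear growth since Goodwin, Ramadge and Caines (1980, 1981). Recent examples are the mirror-descent controller of Boveiri and Mohajerin Esfahani (2026) and the nonlinear LS regulator of H. Li (2026).

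The closest work to ours is Liu, Zheng, Liu and Guo (2026), cited below as LZLG. They introduced an SG gain that decreases more slowly than the classical one. Under weak convexity, a minimum phase condition and linear growth, they obtained convergence rates for the control error. They also remarked, referring to Xie and Guo, that the growth cannot be made superlinear.

The impossibility theorem just quoted, however, concerns powers $|y|^b$. To our knowledge, the following questions have remained open. Can a gradient algorithm handle any superlinear growth? Where does it fail? Can another feedback law do better when the number of parameters is unrestricted? This paper answers them.

- Firstly, the LZLG controller is stable and optimal under growth $O(|y|\sqrt{\log|y|})$, in any finite or infinite dimension (Theorem 1). For light-tailed noise, one additional term in the algorithm extends the range to an integral test (Theorem 2).
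- Secondly, no feedback law can improve on these limits for Hilbert-space parameters (Theorem 3). Thus a gradient algorithm attains the maximum dimension-free capability of feedback.
- Finally, two parameters suffice to make the LZLG controller fail beyond $|y|\sqrt{\log|y|}$, and to make the classical SG controller fail at every superlinear rate (Theorem 4). The LZLG gain was designed for speed, but it also enlarges the class of systems that can be stabilized.

Section 2 describes the model. Section 3 states and proves these results. Section 4 shows the transition on an explicit plant with Gaussian noise, and Section 5 concludes.

## 2. Problem Formulation

### 2.1 Notations

Throughout, $\mathcal H$ is a real separable Hilbert space, for example $\mathbb R^d$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The family $\{\mathcal F_k\}$ is a filtration. Positive constants $c,C$ may change from line to line, and in almost sure statements they may depend on the sample path.

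A *growth function* is a function $G(s)=(1+s)h(s)$ on $[0,\infty)$, where $h\ge1$ is continuous and non-decreasing. The main examples are
$$G_\gamma(s)=(1+s)\log^\gamma(e+s),\qquad \gamma\ge0 .$$

### 2.2 Model and Assumptions

We study the system
$$y_{k+1}=f(\phi_k,\theta^*)+w_{k+1},\qquad k\ge0, \tag{1}$$
where $\phi_k=(Y_k,U_k)$, $Y_k=(y_k,\dots,y_{k-p+1})$ and $U_k=(u_k,\dots,u_{k-q+1})$. The parameter $\theta^*\in\mathcal H$ is unknown, and the initial values are deterministic. The function $f$ and its gradient $\nabla f$ with respect to $\theta$ are known and Borel measurable. The output should track a bounded deterministic sequence $\{y_k^*\}$.

The closed loop is called *stable* if $\sum_{k\le n}(y_k^2+u_k^2)=O(n)$ a.s. It is called *optimal* if the regret
$$R_n=\sum_{k=0}^n(y_{k+1}-y^*_{k+1}-w_{k+1})^2$$
is $o(n)$ a.s.

**Assumption 1.** $\{w_k,\mathcal F_k\}$ is a martingale difference sequence, and $\sup_k\mathbb E[|w_{k+1}|^\alpha\mid\mathcal F_k]<\infty$ a.s. for some $\alpha>2$.

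**Assumption 2** (weak convexity). There is $\delta>0$ such that, for all $\phi$ and $\theta$,
$$2\big(f(\phi,\theta)-f(\phi,\theta^*)\big)\langle\nabla f(\phi,\theta),\theta-\theta^*\rangle\ge\delta\big(f(\phi,\theta)-f(\phi,\theta^*)\big)^2 .$$

The next two assumptions involve a growth function $G$.

**Assumption 3** (minimum phase). For some $\lambda\in(0,1)$, with $w_0=0$,
$$u_k^2=O\big(L_{k+1}+G(\sqrt{L_k})^2\big)\ \text{ a.s.},\qquad L_k=1+\sum_{t=0}^k\lambda^{k-t}(y_t^2+w_t^2).$$

**Assumption 4** (growth). For every bounded set of parameters there is $K$ such that, on this set,
$$\|\nabla f((Y,U),\theta)\|\le K\big(\|U\|+G(\|Y\|)\big)\quad\text{for all }Y,U.$$

**Remark 1.** For $\mathcal H=\mathbb R^d$ and $G=G_0$, these are the assumptions of LZLG for the square loss. The following examples illustrate the larger class.

*Example 1: first-order plants.* Consider
$$y_{k+1}=\langle\theta^*,\psi(y_k)\rangle+u_k+w_{k+1},\qquad\|\psi(y)\|\le CG(|y|). \tag{2}$$
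Assumptions 2–4 hold with $\delta=2$. All our negative results concern plants of this form.

*Example 2: minimum phase plants.* Let $y_{k+1}=\langle\vartheta,\psi(Y_k)\rangle+\sum_{i=1}^qb_iu_{k-i+1}+w_{k+1}$ with $\|\psi(Y)\|\le CG_\gamma(\|Y\|)$. Suppose that $\sum_ib_iz^{i-1}$ has no zero in $|z|\le1$. Then, for some $\lambda_0<1$,
$$u_k^2=O\Big(\sum_{t\le k}\lambda_0^{k-t}\big[y_{t+1}^2+w_{t+1}^2+G_\gamma(\|Y_t\|)^2\big]\Big).$$
Moreover $G_\gamma(\|Y_t\|)^2\le C(1+k-t)^{2\gamma}\lambda^{t-k}G_\gamma(\sqrt{L_k})^2$. Hence Assumptions 2–4 hold for any $\lambda\in(\lambda_0,1)$.

*Example 3: nonparametric plants.* Let $y_{k+1}=F(y_k)+u_k+w_{k+1}$, where $F$ is an unknown locally absolutely continuous function with
$$\|F\|^2=F(0)^2+\int_{\mathbb R}\frac{F'(y)^2\,dy}{(1+|y|)\log(e+|y|)}<\infty .$$
By the Cauchy–Schwarz inequality, $|F(y)|\le C\|F\|G_{1/2}(|y|)$. So this is a plant (2) with $\theta^*=F$ and $G=G_{1/2}$. Such an $F$ need be neither Lipschitz nor of linear growth.

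We use Chow's theorem (Chow, 1965): for $1\le\rho\le2$, a martingale $\sum\xi_k$ converges a.s. on the event $\sum\mathbb E[|\xi_{k+1}|^\rho\mid\mathcal F_k]<\infty$. Together with the Kronecker and Borel–Cantelli lemmas, it gives under Assumption 1
$$w_k^2=O(k^\varepsilon)\ \ (\varepsilon>2/\alpha),\qquad\sum_{k\le n}|w_k|^a=O(n)\ \ (0<a<\alpha),\quad\text{a.s.} \tag{3}$$

## 3. Main Results

### 3.1 Adaptive Prediction

Put $g_k=\nabla f(\phi_k,\theta_k)$ and
$$e_k=f(\phi_k,\theta^*)-f(\phi_k,\theta_k),\qquad\hat e_{k+1}=y_{k+1}-f(\phi_k,\theta_k)=e_k+w_{k+1}.$$
With the factor 2 of the square loss absorbed into $\mu$, the LZLG algorithm reads
$$\theta_{k+1}=\theta_k+\mu_k\hat e_{k+1}g_k,\qquad\mu_k=\frac{\mu}{D(r_k)+\|g_k\|^2},\qquad r_k=\beta_3+\sum_{t=0}^k\|g_t\|^2 . \tag{4}$$
Here $\theta_0$ is arbitrary, $0<\mu<\delta$, $\beta_3>1$, and $D(r)=r^{\beta_1}\log^{\beta_2}r$. Either $\beta_1=\frac12$ and $\beta_2>\frac12$, or $\frac12<\beta_1\le1$ and $\beta_2=0$. The classical SG gain is $\mu_k=\mu/r_k$.

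For light-tailed noise we also consider a variant with a dead-zone term, a device from robust adaptive control (Egardt, 1979):
$$\theta_{k+1}=\theta_k+\mu_k\hat e_{k+1}g_k+\frac{\mu\operatorname{sgn}(\hat e_{k+1})(|\hat e_{k+1}|-W_k)_+}{1+\|g_k\|^2}\,g_k . \tag{5}$$
In (5) we take $\mu<\delta/2$. The positive deterministic sequence $W_k\uparrow\infty$ is chosen so that, a.s., $|w_{k+1}|\le W_k$ for all large $k$.

For algorithm (4), the next lemma is the basic estimate of LZLG. We give a proof that also covers (5) and Hilbert spaces.

**Lemma 1.** *Under Assumptions 1–2, both algorithms satisfy*
$$\sup_k\|\theta_k\|<\infty,\qquad\sum_k\frac{e_k^2}{D(r_k)+\|g_k\|^2}<\infty\quad\text{a.s.} \tag{6}$$
*Algorithm (5) also satisfies*
$$\sum_k\frac{e_k^2\,\mathbb I_{[|e_k|\ge4W_k]}}{1+\|g_k\|^2}<\infty\quad\text{a.s.} \tag{7}$$

**Proof.** If $|w_{k+1}|\le W_k$, then $\operatorname{sgn}(\hat e_{k+1})(|\hat e_{k+1}|-W_k)_+=\chi_ke_k$ with $\chi_k\in[0,1]$. Moreover $\chi_k\ge\frac12$ when $|e_k|\ge4W_k$. For algorithm (4), set $\chi_k=0$.

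Let $\tilde\theta_k=\theta_k-\theta^*$ and $\mu_k'=\mu_k+\mu\chi_k/(1+\|g_k\|^2)$. For all large $k$,
$$\tilde\theta_{k+1}=\tilde\theta_k+(\mu_k'e_k+\mu_kw_{k+1})g_k ,$$
and $\mu_k'\|g_k\|^2$ is bounded by a constant smaller than $\delta$. Put $V_k=1+\|\tilde\theta_k\|^2$. Assumption 2 and Young's inequality give
$$\log\frac{V_{k+1}}{V_k}\le\frac{V_{k+1}-V_k}{V_k}\le-\frac{c\mu_k'e_k^2}{V_k}+\frac{2\mu_k\langle g_k,\tilde\theta_k\rangle}{V_k}w_{k+1}+C\mu_k^2\|g_k\|^2w_{k+1}^2 .$$
Since
$$\sum_k\mu_k^2\|g_k\|^2\le\mu^2\int_{\beta_3}^\infty\frac{dr}{D(r)^2}<\infty,$$
the last two terms form a.s. convergent series by Chow's theorem. As $\log V_k\ge0$, summation shows that $V_k$ is bounded and that $\sum\mu_k'e_k^2<\infty$. This gives (6) and (7). ∎

### 3.2 Adaptive Control

As in LZLG, the input $u_k$ is an $\mathcal F_k$-measurable solution of
$$f(\phi_k,\theta_k)=y_{k+1}^*, \tag{8}$$
which is assumed to exist. For the plant (2) it is $u_k=y_{k+1}^*-\langle\theta_k,\psi(y_k)\rangle$. Under (8),
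$$y_{k+1}=y_{k+1}^*+e_k+w_{k+1},\qquad R_n=\sum_{k\le n}e_k^2 .$$

The usual bound on the output peaks uses only that the terms of the series (6) tend to zero, and this is why it needs linear growth. We use their summability, through a discrete inequality of Osgood–Bihari type (cf. Bihari, 1956).

**Lemma 2.** *Let $H$ be positive and non-decreasing on $[1,\infty)$. Let $L_k\ge1$, $1\le B_k\uparrow\infty$, $m_k\ge0$ and $\sum m_k<\infty$. Suppose that, for all large $k$,*
$$L_{k+1}\le\max\{L_k,B_k\}+m_kH(L_k). \tag{9}$$
*Then $\bar L_n=\max\{B_n,L_0,\dots,L_{n+1}\}$ satisfies $\int_{B_n}^{\bar L_n}dx/H(x)\to0$.*

**Proof.** Fix $N$ from which (9) holds. Take $n\ge N$ so large that $B_n\ge\max_{k\le N}L_k$, and put $M_k=\max\{B_n,L_0,\dots,L_k\}$. Then $M_N=B_n$ and $M_{n+1}=\bar L_n$. For $N\le k\le n$,
$$M_k\le M_{k+1}\le M_k+m_kH(M_k),$$
so $\int_{M_k}^{M_{k+1}}dx/H\le m_k$. The integral in the statement is therefore at most $\sum_{k\ge N}m_k$, and $N$ can be taken arbitrarily large. ∎

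**Theorem 1.** *Let Assumptions 1–4 hold with $G=G_\gamma$, $0<\gamma\le\frac12$, and let $\beta_1<1$. Then the closed loop (1), (4), (8) is stable and optimal. For every $\varepsilon\in(2/\alpha,1)$,*
$$R_n\le(n^{\beta_1}+n^\varepsilon)\exp\{o(\log^{2\gamma}n)\}\quad\text{a.s.} \tag{10}$$
*In particular, $R_n\le n^{\max\{\beta_1,\,2/\alpha\}+o(1)}$ a.s., also at the endpoint $\gamma=\frac12$.*

**Proof.** Fix a sample path on which (3), (6) and Assumption 3 hold. Put $H(x)=x\log^{2\gamma}(ex)$, so that $G_\gamma(\sqrt x)^2\le CH(x)$ for $x\ge1$.

*Step 1: a recursion for $L_k$.* The estimates are bounded, and $L_{k-i}\le\lambda^{-i}L_k$. Hence Assumptions 3–4 give
$$u_k^2+\|g_k\|^2\le C\big(L_{k+1}+H(L_k)\big). \tag{11}$$
Let $m_k^0$ be the $k$-th term of the series (6). By (3) and (11), for $k\ge1$,
$$L_{k+1}\le\lambda L_k+Ck^\varepsilon+Ce_k^2\le\lambda L_k+Ck^\varepsilon+Cm_k^0\big(D(r_k)+L_{k+1}+H(L_k)\big).$$
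Since $m_k^0\to0$, the term containing $L_{k+1}$ can be moved to the left. For a fixed $\lambda'\in(\lambda,1)$ and all large $k$ we obtain
$$L_{k+1}\le\lambda'L_k+(1-\lambda')B_k+Cm_k^0H(L_k),\qquad B_k=C\big(1+k^\varepsilon+D(r_k)\big).$$
This implies (9).

*Step 2: peaks and regret in terms of $B_n$.* By Lemma 2,
$$\int_{\log(eB_n)}^{\log(e\bar L_n)}t^{-2\gamma}\,dt\to0 .$$
Since $2\gamma\le1$, the integrand is at least $1/t$. So the ratio of the two limits of integration tends to 1, and their difference is then $o(\log^{2\gamma}B_n)$. By (6) and (11),
$$R_n\le C\Big(D(r_n)+\max_{k\le n}\|g_k\|^2\Big)\le CH(\bar L_n)\le B_n\exp\{o(\log^{2\gamma}B_n)\}. \tag{12}$$
In particular, $R_n\le B_n^{1+o(1)}$.

*Step 3: $r_n=O(n)$.* Choose $\eta>0$ with $2+2\eta<\alpha$ and $(1+2\eta)\max\{\beta_1,\varepsilon\}<1$. This is where $\beta_1<1$ is needed. Jensen's inequality gives
$$L_k^{1+\eta}\le C+C\sum_{t\le k}\lambda^{k-t}\big(|y_t|^{2+2\eta}+|w_t|^{2+2\eta}\big).$$
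We also have $H(x)\le Cx^{1+\eta}$ and $\sum_{k\le n}|e_k|^{2+2\eta}\le R_n^{1+\eta}$. Thus (3) and (11) yield
$$r_n+\sum_{k\le n}(y_k^2+u_k^2)\le C\sum_{k\le n+1}L_k^{1+\eta}\le C\big(n+R_n^{1+\eta}\big). \tag{13}$$
By (12), $R_n^{1+\eta}=O(B_n^{1+2\eta})=O(n+r_n^{\rho})$ for some $\rho<1$. Therefore (13) gives $r_n=O(n)$, and then stability. Substituting $r_n=O(n)$ into (12) proves (10), because powers of $\log n$ are absorbed by the exponential factor. ∎

**Remark 2.** The exponent $\max\{\beta_1,2/\alpha\}$ is the one that LZLG obtain under linear growth. The proof also explains the threshold. Doubling an output of size $y$ uses about $1/h(y)^2$ of the finite sum (6). Noise peaks can raise the output to a small power of $n$ at no cost, and about $\log n$ further doublings would destroy stability. These doublings have a cost bounded away from zero exactly when $h(y)^2=O(\log y)$.

Lighter tails leave room for more doublings.

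**Theorem 2.** *Let Assumptions 1–4 hold with a growth function such that $h(s)\to\infty$, $h(2s)=O(h(s))$ and $h(s)=s^{o(1)}$. Let $\beta_1<1$, and suppose that*
$$\liminf_{n\to\infty}\int_{W_n}^{n^\eta}\frac{s\,ds}{G(s)^2}>0\quad\text{for every }\eta>0. \tag{14}$$
*Then the closed loop (1), (5), (8) is stable, and $R_n\le n^{\beta_1+o(1)}$ a.s.*

**Proof.** Take $H(x)=G(\sqrt x)^2$. Inequality (11) still holds, because $h(2s)=O(h(s))$. By (7), $e_k^2\le16W_k^2+m_k^0(1+\|g_k\|^2)$ for a summable sequence $m_k^0$. Step 1 above now gives (9) with $B_k=CW_k^2$.

Since $h\to\infty$, the integral of $1/H$ between $W_n^2$ and $CW_n^2$ tends to zero. Lemma 2 therefore gives
$$\int_{W_n}^{\sqrt{\bar L_n}}\frac{s\,ds}{G(s)^2}\to0 .$$
By (14), $\bar L_n\le n^{2\eta}$ eventually, for every $\eta>0$. Hence $\max_{k\le n}\|g_k\|^2\le n^{o(1)}$ and $r_n\le n^{1+o(1)}$. The regret bound follows from (6), and stability follows from (13). ∎

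**Remark 3.** For bounded noise, a slowly increasing $W_k$ satisfies (14) whenever
$$\int_1^\infty\frac{s\,ds}{G(s)^2}=\infty. \tag{15}$$
The noise bound need not be known. For Gaussian noise, $W_k=\log(k+2)$ satisfies (14) when $h(s)^2$ is of the order of $\log s\cdot\log\log s\cdots$, with any finite number of iterated logarithms.

### 3.3 The Limit of All Feedback Laws

A *feedback law* chooses $u_k$ as a measurable function of $y_0,\dots,y_k$ and of a random seed independent of the noise. It may depend on $\psi$ and on the distribution of the noise, but not on $\theta^*$.

**Theorem 3.** *Let $G$ be a growth function, and let $\{w_k\}$ be i.i.d. with a bounded density. There is a $C^\infty$ map $\psi:\mathbb R\to\ell^2$ with $\|\psi(y)\|\le G(|y|)$ for which the plant (2) has the following properties.*

*(i) Suppose that $G(s)$ is not $O(s\sqrt{\log s})$, and that $P(|w_1|\ge s)\ge s^{-\alpha'}$ for some $\alpha'>0$ and all large $s$. Then there is a centered Gaussian measure $\pi$ on $\ell^2$ such that, for every $y_0$, every feedback law and $\pi$-almost every $\theta^*$,*
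$$\limsup_{n\to\infty}\frac{\log|y_n|}{\log n}=\infty\quad\text{a.s.}$$

*(ii) Suppose that the integral (15) is finite. If $w_1$ is unbounded, the same statement holds with the conclusion $\liminf_n2^{-n}|y_n|>0$ a.s. If $w_1$ is bounded, there is $y_0$ such that, for every feedback law, this event has probability at least $\frac12$ for some $\theta^*$.*

As in Xie and Guo (1999), we put a Gaussian prior on the parameter. The difficulty is that the parameter is fixed in advance, so a controller may return by luck to a point where the dynamics have already been observed. Giving each unit interval its own coordinate would make this unlikely, but the parameter would then have infinite norm. Instead, we let exponentially many intervals share few coordinates. The next lemma is a Euclidean analogue of the random construction of subspace evasive sets (cf. Dvir and Lovett, 2012).

**Lemma 3.** *Let $\ell\ge2$ and $N\le2^\ell$. There are unit vectors $v_1,\dots,v_N\in\mathbb R^{9\ell}$ with the following property. For $1\le m\le\ell$, the span of any $m$ of them is at distance less than $\frac12$ from fewer than $2m$ of them.*

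**Proof.** Choose the vectors independently and uniformly on the sphere. Let $S$ be a fixed subspace of dimension at most $\ell$. Let $X,X'$ be independent chi-square variables with $\ell$ and $8\ell$ degrees of freedom. Then
$$P\big(\operatorname{dist}(v_1,S)<\tfrac12\big)\le P(X>3X')\le\mathbb Ee^{3(X-3X')/8}=2^\ell(13/4)^{-4\ell}\le2^{-3\ell}.$$
Hence the probability that, for some $m\le\ell$, the span of $m$ vectors is close to $m$ other vectors is at most $\sum_{m\ge1}N^{2m}2^{-3\ell m}<1$. ∎

**Proof of Theorem 3.** *Step 1: the plant.* For $j\ge1$ put
$$N_j=2^{2^j},\qquad\ell_j=2^{j+1},\qquad p_j=P(|w_1|\ge3N_j).$$
*Block* $j$ is the set $N_j\le|y|<N_{j+1}=2^{\ell_j}$. It is divided into the *cells* $i\le|y|<i+1$.

Identify $\ell^2$ with $\bigoplus_j\mathbb R^{9\ell_j}$. To the cells of block $j$, assign vectors $v_i$ of the $j$-th summand as in Lemma 3. Set $\psi=0$ for $|y|<N_1$, and on cell $i$ set
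$$\psi(y)=G(i)\chi_i(|y|)v_i .$$
Here $\chi_i$ is smooth, takes values in $[0,1]$ and has compact support in $(i,i+1)$.

Let $\mathcal M$ be the set of points of the cells at which $\chi_i(|y|)<1$. Choose the $\chi_i$ so that $\mathcal M$ has Lebesgue measure at most 1. If $w_1$ is unbounded, require also that $\mathcal M\cap\{|y|\ge N_j\}$ has measure at most $p_j/j$ for every $j$.

Given numbers $A_j\ge0$, let the coordinates of $\theta^*$ be independent centered Gaussian variables, with standard deviation $\sigma_j=2A_j/h(N_j)$ in the $j$-th summand. Then
$$\mathbb E\|\theta^*\|^2=72\sum_jA_j^2\omega_j,\qquad\omega_j=\frac{2^j}{h(N_j)^2}. \tag{16}$$
When this sum is finite, the law $\pi$ of $\theta^*$ is a measure on $\ell^2$. We take $\theta^*$ independent of the noise and the seed, and compute probabilities under the joint law. The statements about a fixed $\theta^*$ then follow from Fubini's theorem.

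*Step 2: escape through unvisited blocks.* Let $j<J\le\infty$, with $N_\infty=\infty$. Suppose that $A_i\ge A\ge32$ for $j\le i<J$, and let $\tau$ be the first time at which $|y_k|\ge N_j$. We claim that on $\{\tau<\infty,\ y_\tau\notin\mathcal M\}$, outside an event of probability at most $C/\sqrt A$,
$$\begin{cases}|y_{\tau+m}|\ge N_J\ \text{ for some }m\le2^J,&\text{if }J<\infty,\\ |y_{\tau+m}|\ge2^mN_j\ \text{ for all }m\ge0,&\text{if }J=\infty.\end{cases} \tag{17}$$
The constant $C$ is absolute.

Condition on the seed and on the whole noise sequence. Observing $y_0,\dots,y_k$ then amounts to observing the adaptively chosen linear functionals $\langle\theta^*,\psi(y_t)\rangle$, $t<k$. Each of them involves only one summand, in which the prior is isotropic. So if $y_k$ lies in block $i$, the conditional law of $y_{k+1}$ is Gaussian with standard deviation
$$\sigma_i\operatorname{dist}\big(\psi(y_k),\operatorname{span}\{\psi(y_t):t<k\}\big). \tag{18}$$

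Call $y_k$ *fresh* if $y_k\notin\mathcal M$ and the vector of its cell is at distance at least $\frac12$ from the span of the vectors of the cells visited earlier. No block with index at least $j$ is visited before $\tau$. Hence $y_\tau$ is fresh unless it lies in $\mathcal M$.

Let $E_m$ be the event that $\tau<\infty$ and that, for $0\le t\le m$, the point $y_{\tau+t}$ is fresh and satisfies $2^tN_j\le|y_{\tau+t}|<N_J$. On $E_m$, formula (18) shows that $y_{\tau+m+1}$ has conditional standard deviation at least $A|y_{\tau+m}|$. Its conditional density is therefore at most $1/(2A|y_{\tau+m}|)$.

A random variable $X$ with density at most $1/(2s)$ satisfies $\mathbb E|X|^{-1/2}\le2s^{-1/2}$. By induction,
$$\mathbb E\big[|y_{\tau+m+1}|^{-1/2};E_m\big]\le(2/\sqrt A)^{m+1}N_j^{-1/2}.$$
Markov's inequality gives
$$P\big(E_m,\ |y_{\tau+m+1}|<2^{m+1}N_j\big)\le(8/A)^{(m+1)/2}. \tag{19}$$

On $E_m$, a block $i\ge j$ has been visited only at times $\tau+t$ with $2^t<2^{\ell_i}$, hence at most $\ell_i$ times. We can thus apply Lemma 3 in each visited block. The points of $\{|y|\ge N_j\}$ that would not be fresh at time $\tau+m+1$ lie in $\mathcal M$ or in fewer than $2(m+1)$ cells. Their measure is at most $4m+5$, so
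$$P\big(E_m,\ |y_{\tau+m+1}|\ge N_j,\ y_{\tau+m+1}\text{ not fresh}\big)\le\frac{4m+5}{2^{m+1}AN_j}. \tag{20}$$

The sum of (19) and (20) over $m$ is at most $C/\sqrt A$. Outside these events, either every $E_m$ holds, or the first one to fail does so because $|y_{\tau+m}|\ge N_J$. If $J<\infty$, then $E_m$ is empty for $m\ge2^J$. This proves (17).

*Step 3: the noise forces entry.* We now drop the conditioning on the noise. Let $w_1$ be unbounded and $j$ large. For every real $x$,
$$P(|x+w_1|\ge N_j)\ge p_j .$$
Indeed, this is clear if $|x|\le2N_j$. Otherwise the probability is at least $P(|w_1|\le N_j)\ge\frac12\ge p_j$.

Since $w_{k+1}$ is independent of $y_{k+1}-w_{k+1}$ and of the past, and has a bounded density,
$$P(\tau>k)\le(1-p_j)^k,\qquad P(y_\tau\in\mathcal M)\le\sum_{k\ge0}P(\tau>k)\frac{Cp_j}{j}\le\frac Cj. \tag{21}$$

*Step 4: proof of (i).* If $\inf_j\omega_j>0$, monotonicity of $h$ would give $h(s)^2=O(\log s)$. Hence $\liminf_j\omega_j=0$. Note also that $\omega_{j+1}\le2\omega_j$.

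Choose indices $j_l\ge l$ with $j_{l+1}>j_l+l$ and $\omega_{j_l}\le4^{-l}$. Put $A_i=l$ for $j_l\le i<j_l+l$, and $A_i=0$ for all other $i$. The sum (16) is then at most $72\sum_ll^22^{-l}<\infty$.

Apply (17) and (21) with $j=j_l$ and $J=j_l+l$, and write $N=N_j$. We have $p_j\ge(3N)^{-\alpha'}$, $2^J\le N^2$ and $N_J=N^{2^l}$. So, with probability tending to 1 as $l\to\infty$, there is a time
$$n\le N^{\alpha'+1}+N^2\quad\text{with}\quad|y_n|\ge N^{2^l}.$$
Events whose probabilities tend to 1 occur infinitely often almost surely. This proves (i).

*Step 5: proof of (ii).* We have $\int_{N_{j-1}}^{N_j}s\,G(s)^{-2}ds\ge c\,\omega_j$, so $\sum\omega_j<\infty$. Choose $A_j\uparrow\infty$ with $\sum A_j^2\omega_j<\infty$, and take $J=\infty$.

If $w_1$ is unbounded, (17) and (21) give, for every large $j$,
$$P\big(\liminf_n2^{-n}|y_n|>0\big)\ge1-C/\sqrt{A_j}-C/j .$$
The probability therefore equals 1. If $w_1$ is bounded, choose $j$ with $A_j\ge32$ and $C/\sqrt{A_j}\le\frac12$. Take $y_0\notin\mathcal M$ in block $j$, and apply (17) with $\tau=0$. ∎

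**Remark 4.** A centered Gaussian measure gives positive mass to every ball around zero. Thus knowing that $\|\theta^*\|$ is small does not help when the noise is unbounded. Part (ii) also shows that the test (15) is exact for bounded noise, within the growth functions of Theorem 2.

**Remark 5.** Theorem 3 does not contradict the LS results for a fixed number of parameters, but it limits their transient behavior. In part (ii), keep only the blocks below $J$, so that there are $d<18\cdot2^J$ parameters. Start from the last initial value chosen in Step 5, which does not depend on $d$. By (17), under any feedback law the output exceeds $2^{d/18}$ with probability at least $\frac12$, although $\mathbb E\|\theta^*\|^2$ is bounded uniformly in $d$.

### 3.4 The Limit of SG Controllers with Two Parameters

For the SG controller, the threshold is already exact in dimension two.

**Theorem 4.** *Let $0<\mu<2$, and let $\{w_k\}$ be i.i.d. with mean zero and $|w_k|\le\frac12$. Suppose that one of the following holds.*

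*(a) $\beta_1<1$, and $G(s)$ is not $O(s\sqrt{\log s})$.*

*(b) The gain is that of (4) with $\beta_1=1$, or the classical gain $\mu/r_k$, and $G(s)$ is not $O(s)$.*

*Then there are a $C^\infty$ map $\psi:\mathbb R\to\mathbb R^2$ with $\|\psi(y)\|\le CG(|y|)$ and a bounded deterministic reference such that the closed loop (2), (4), (8), with $y_0=0$ and $\theta^*=\theta_0+(1,0)$, satisfies*
$$P\Big(\limsup_{n\to\infty}y_n^2/n=\infty\Big)\ge\tfrac12 .$$

It is known that nearly parallel regressors can stall the SG algorithm (cf. Chen and Guo, 1986). Here the closed loop generates such regressors itself, and the prediction error obeys the following recursion. Put $c_\mu=1-\mu/2$.

**Lemma 4.** *Let $0\le\nu_1\le\nu_2\le\dots\le\mu<2$ and $\zeta>0$. Suppose that $|x_1-1|\le\zeta$ and*
$$x_{i+1}=2-(1-\nu_i)x_i+\xi_i,\qquad|\xi_i|\le c_\mu\zeta\nu_i .$$
*Then $1+\min\{\nu_i,1\}^2-\zeta\le x_{i+1}\le2/c_\mu+\zeta$ for all $i$.*

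**Proof.** Let $x_i^0$ solve the recursion with $x_1^0=1$ and $\xi_i=0$. As long as $\nu_i\le1$, induction gives $1\le x_i^0\le1+\nu_i$ and
$$1+\nu_i^2\le x_{i+1}^0\le1+\nu_i .$$
Once $\nu_i>1$, induction gives $2\le x_{i+1}^0\le2+(\mu-1)x_i^0\le2/c_\mu$. Finally, $|1-\nu_i|\le1-c_\mu\nu_i$, so $|x_i-x_i^0|\le\zeta$ for all $i$. ∎

**Proof of Theorem 4.** Write $\theta^*-\theta_k=(a_k,b_k)$. The closed loop is
$$\begin{aligned}\hat e_{k+1}&=y_{k+1}-y_{k+1}^*=\langle(a_k,b_k),\psi(y_k)\rangle+w_{k+1},\\ (a_{k+1},b_{k+1})&=(a_k,b_k)-\mu_k\hat e_{k+1}\psi(y_k).\end{aligned} \tag{22}$$
We produce infinitely many bursts, during which $a_k$ stays close to 1.

*Step 1: the plant and the reference.* Put $\zeta=\mu^2/128$. Fix an integer $Q\ge2/c_\mu+1$, and let $\Lambda=4Q$. The intervals $I_i=[\Lambda^i/2,\,Q\Lambda^i]$, $i\ge1$, are disjoint. Define
$$\psi=0\ \text{ on }(-\infty,-3],\qquad\psi=(0,1)\ \text{ on }[-2,2],\qquad\psi=\Lambda^{i+1}(1,K_i)\ \text{ on }I_i .$$
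In the gaps, interpolate smoothly by convex combinations. The growth bound holds provided that $|K_i|\le Ch(\Lambda^{i-1})$.

Let $\eta_j>0$ be a sequence whose sum is sufficiently small, depending only on $\mu$. At stage $j$ we choose integers $s<t$, a time $n$ and a number $\kappa$ as follows:
$$\begin{aligned}&\text{(a)}\quad t=8s,&&n=\Lambda^{8s},&&\kappa^2=s/\eta_j;\\ &\text{(b)}\quad t=s+2\ell,&&n=\Lambda^{2s+2\ell},&&\kappa^2=\ell/\eta_j .\end{aligned}$$
In case (b), $\ell$ is fixed first, with $\Lambda^{2\ell-2}\ge j+2(1+\kappa^2)$, and $D(r)=r$.

In both cases the hypothesis on $G$ provides arbitrarily large $s$ with $\kappa\le h(\Lambda^{s-1})$. We take such an $s$, large relative to everything chosen at earlier stages. Then $\kappa=O(\sqrt{\log n})$ as $s\to\infty$, and
$$\frac{t-s+2}{\kappa^2}\le9\eta_j,\qquad\frac{\Lambda^{2s}}{D(n/2)}\le2\eta_j,\qquad2(1+\kappa^2)\Lambda^{2s+2}\le n\le\frac{\Lambda^{2t}}{j}. \tag{23}$$
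Set
$$K_i=(-1)^i\kappa\ \ (s\le i\le t),\qquad K_{t+1}=3K_t/\zeta,\qquad y_n^*=\Lambda .$$
Every $K_i$ and $y_k^*$ not assigned at any stage is zero.

Stage $j$ *succeeds* if, starting at time $n$, the output visits $I_1,\dots,I_{t+1}$ in order, then $(-\infty,-3]$, and then returns to $[-2,2]$ with $|b_k|\le1$. We also require that $a_k$ moves by at most $C\eta_j$ in total, where $C$ depends only on $\mu$. The choice of $\eta_j$ then keeps
$$|a_k-1|\le c_\mu\zeta/2 . \tag{24}$$
The estimates below maintain (24) step by step. Assume that the earlier stages have succeeded.

*Step 2: waiting.* While $y_k\in[-2,2]$, the value $a_k$ is constant and $b_{k+1}=(1-\mu_k)b_k-\mu_kw_{k+1}$. Here $b_0=0$, $\mu_0<2$, and $\mu_k\le1$ for $k\ge1$. So $|b_k|\le1$, and the output stays in $[-2,2]$ before time $n$.

The gains are deterministic on the event of earlier successes. They satisfy $\mu/(2k)\le\mu_k\le Ck^{-1/2}$ for large $k$. Conditionally on that event,
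$$\mathbb Eb_{k+1}^2\le(1-\mu_k)\mathbb Eb_k^2+\mu_k^2 .$$
Iterating from $\sqrt n$ to $n$ gives $\mathbb Eb_n^2=O(n^{-\mu/4}+n^{-1/4})$. For large $s$, therefore, $|b_n|\le1/\log n$ with conditional probability at least $1-2^{-j-1}$. We show that the stage succeeds on this event.

*Step 3: the intervals $I_1,\dots,I_{s-1}$.* The reference puts $y_n$ in $I_1$. From then on $r_k\ge n/2$. As long as $|a_k+K_ib_k-1|\le\frac14$, the output moves from $I_i$ to $I_{i+1}$, and (22) gives
$$|\Delta a|\le C\Lambda^{2i+2}/D(n/2),\qquad\Delta b=K_i\Delta a .$$
By (23), $a_k$ moves by at most $C\eta_j$ in total. Only the finitely many $K_i$ of earlier stages are nonzero here, so $b_k$ moves by $O(n^{-1/2})$. For large $s$, the condition $|a_k+K_ib_k-1|\le\frac14$ is thus preserved, and the output reaches $I_s$ with $\kappa|b_k|\le\zeta$.

*Step 4: the intervals $I_s,\dots,I_t$.* When $y_k\in I_i$, put
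$$x_i=1+K_ib_k,\qquad x_i'=y_{k+1}/\Lambda^{i+1},\qquad\nu_i=\mu_k\kappa^2\Lambda^{2i+2}\le\mu .$$
After the last of these steps, put $x_{t+1}=1-K_tb_{k+1}$. By (22), (24) and the alternating signs of $K_i$,
$$|x_i'-x_i|\le c_\mu\zeta,\qquad x_{i+1}=2-x_i+\nu_ix_i',\qquad\Delta a=-\nu_ix_i'/\kappa^2 .$$

The $\nu_i$ are non-decreasing. To see this, note that $\rho_i=r_k/\|\psi(y_k)\|^2$ satisfies $\rho_{i+1}=1+\rho_i/\Lambda^2$, and $\rho_s\ge2$ by (23). So $\rho_i$ decreases. Since $D(r)/r$ is non-increasing for large $r$, the ratio $D(r_k)/\|\psi(y_k)\|^2$ decreases as well.

Lemma 4 now shows inductively that $x_i'\in[\frac12,Q]$, that is, $y_{k+1}\in I_{i+1}$. By (23), $a_k$ again moves by at most $C\eta_j$. Moreover, (23) gives $\rho_t\le3$, so $\nu_t\ge\mu/8$. Lemma 4 then yields $1+\zeta\le x_{t+1}\le Q$.

*Step 5: return.* When $y_k\in I_{t+1}$, we therefore have $-Q\le K_tb_k\le-\zeta$, and so
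$$-3Q/\zeta\le a_k+K_{t+1}b_k\le-1 .$$
Hence $y_{k+1}\le-3$. This update changes $a_k$ by at most $C/\kappa^2$ and leaves $|b_{k+1}|\le C/\kappa\le1$. Since $\psi(y_{k+1})=0$, the next output is $w_{k+2}\in[-2,2]$. The stage has succeeded.

All stages succeed with probability at least $\frac12$. In stage $j$, at time $n+t\le2n$, the squared output is at least $\Lambda^{2t}\ge jn$. This proves the theorem. ∎

The results combine into an exact characterization.

**Corollary 1.** *Let $\beta_1<1$. For a growth function $G$, the following are equivalent.*

1. *$G(s)=O(s\sqrt{\log s})$ as $s\to\infty$.*
2. *The controller (4), (8) is stable and optimal for every system satisfying Assumptions 1–4 and every bounded reference.*
3. *It is stable for every plant (2) with two parameters, every noise satisfying Assumption 1 and every bounded reference.*
4. *For every plant (2) with $\mathcal H=\ell^2$ and every noise satisfying Assumption 1, some feedback law is stabilizing for all $\theta^*$.*

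**Proof.** Theorem 1 shows that 1 implies 2, which contains 3 and 4. Theorem 4(a) shows that 3 implies 1. Theorem 3(i), applied to Student noise with three degrees of freedom, shows that 4 implies 1. ∎

**Remark 6.** For $\beta_1=1$, Theorem 2 of LZLG gives optimal tracking under linear growth. Theorem 4(b) shows that, for this gain, their growth condition cannot be weakened at all.

**Remark 7.** Momentum and averaging cannot pass the test (15). Consider a deterministic estimator that sees $\psi$ only at the observed outputs. Suppose that it keeps $\theta_k$ in a subspace $S_k$ of dimension at most $m$, with $S_{k+1}\subset S_k+\mathbb R\psi(y_k)$.

If (15) fails, then $\Sigma=\sum_k4^{k+1}/G(2^k)^2$ is finite. Take $d=m+2$, $w_k=y_k^*=0$, $y_0=1$ and $\operatorname{dist}(\theta^*,S_0)^2\ge\Sigma$. Choose $\psi(2^k)\perp S_k$ with norm $G(2^k)$ and $\langle\theta^*,\psi(2^k)\rangle=2^{k+1}$. This is possible at every step, because $\dim S_k^\perp\ge2$ and step $k$ lowers $\operatorname{dist}(\theta^*,S_k)^2$ by at most the $k$-th term of $\Sigma$. Under (8), the output is $y_k=2^k$.

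## 4. An Explicit Example

The plants above were built to be exact for every growth function. The critical exponent $\frac12$ can also be seen on the plant
$$y_{k+1}=\theta_1^*y_k+\theta_2^*|y_k|\log^\gamma(e+|y_k|)+u_k+w_{k+1},\qquad\gamma>0, \tag{25}$$
with i.i.d. standard Gaussian noise and $y_k^*=0$.

**Theorem 5.** *Apply (4), (8) to (25), with $\beta_1<1$ and $0<\mu<2$. Let $\theta^*$, $\theta_0$ and $y_0$ be arbitrary. If $\gamma\le\frac12$, the closed loop is stable and optimal. If $\gamma>\frac12$, then $\liminf_n2^{-n}|y_n|>0$ with positive probability.*

**Proof.** The first assertion follows from Theorem 1. Let $\gamma>\frac12$. We use (22) with $\psi(y)=(y,|y|\log^\gamma(e+|y|))$, and put
$$h_k=\log^\gamma(e+|y_k|),\qquad x_k=1-\tfrac18\operatorname{sgn}(y_k)h_kb_k .$$

*Step 1: a starting configuration.* The vector $(y_1,\dots,y_8)$ has an everywhere positive density, and the estimates depend continuously on it. At the point $(0,1,z,0,-1,z',0,2N)$,
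$$\theta_8=\theta_0+\mu_2z\,\psi(1)+\mu_5z'\,\psi(-1).$$
The gain $\mu_2$ depends on neither $z$ nor $z'$, and $\mu_5$ does not depend on $z'$. The vectors $\psi(1)$ and $\psi(-1)$ are linearly independent. We can therefore choose $z,z'$ so that $(a_8,b_8)=(-8,0)$. Neither this choice nor $r_7$ depends on $N$.

Consequently, for every large $N$, the following event has positive probability:
$$|y_8|\ge N,\quad r_7\le N^2,\quad|a_8+8|\le\tfrac1N,\quad|x_8-1|\le\tfrac12,\quad|w_{k+1}|\le2^{(k-8)/2}\ \ (k\ge8).$$

*Step 2: divergence on this event.* Define $x_k'$ by $y_{k+1}=-8x_k'y_k$, and let $\nu_k=\mu_ky_k^2h_k^2$. Then (22) gives
$$x_k'=x_k-\frac{a_k+8}8-\frac{w_{k+1}}{8y_k},\qquad a_{k+1}=a_k+\frac{8\nu_kx_k'}{h_k^2}.$$
If $x_k'>0$, the output changes sign, and
$$x_{k+1}=1+\frac{h_{k+1}}{h_k}\big(1-x_k+\nu_kx_k'\big). \tag{26}$$

Suppose inductively that $\frac12\le x_i\le2/c_\mu+\frac12$ for $8\le i\le k$, and that $|x_i'-x_i|\le\frac14$ for $8\le i<k$. Then $|y_{i+1}|\ge2|y_i|$ for $8\le i<k$. Below, $o(1)$ refers to $N\to\infty$ and is uniform in $k$.

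Because $2\gamma>1$,
$$|a_k+8|\le\frac1N+C\sum_{m\ge0}\log^{-2\gamma}(2^mN)=o(1).$$
So $x_k'=x_k+o(1)$. It follows that $2|y_k|\le|y_{k+1}|\le C|y_k|$ and $h_{k+1}/h_k=1+o(1)$. Also $r_k\le3\|\psi(y_k)\|^2$ and $\beta_1<1$, so $\nu_k=\mu+o(1)$. Thus (26) becomes
$$x_{k+1}=2-(1-\mu)x_k+o(1).$$
For large $N$, Lemma 4 with constant relaxation $\mu$ and $\zeta=\frac12$ closes the induction. Hence $|y_k|\ge2^{k-8}N$ for all $k\ge8$. ∎

**Remark 8.** Theorem 5 includes the case $\theta^*=\theta_0=0$. The instability therefore does not require a nonlinear true plant. It comes from the superlinear regressor, which dominates the normalization and keeps the linear coefficient from being corrected.

## 5. Conclusion

Under the usual moment condition on the noise, $|y|\sqrt{\log|y|}$ is the exact growth limit of the modified SG controller. It is also the exact limit of all feedback laws when the parameter lies in a Hilbert space. The classical gain stops at linear growth. For bounded noise and regular growth functions, the limit of feedback is the integral test (15), and a gradient algorithm with a dead-zone term attains it.

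Two questions remain. For Gaussian noise, Theorems 2 and 3 match on the scale of iterated logarithms, but we have not obtained a criterion for every growth function. It would also be interesting to find the corresponding limit for parameters in other Banach spaces, where mirror descent is the natural candidate.
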